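\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Diff}{\operatorname{Diff}_0}

\title{\LARGE \bf A Topological Converse Theorem for Joint Safety and Stability with Drift: Contact Inputs in Dimension Three and Bracket-Generating Inputs of Higher Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a compact safe set with smooth boundary is certified exactly by a control Lyapunov-barrier function, with no compatibility assumption. The system is smooth and control-affine, with arbitrary drift and unconstrained inputs. Its input fields are independent, and either span a contact structure in dimension three, or number at least three and are bracket generating. We show that a certificate exists if and only if the safe set is a cone over its boundary, as every ball is, and some strictly safe continuous feedback has no equilibrium away from the origin. For a transverse equilibrium manifold, the last condition reduces to finitely many degrees. On a ball, a stabilizable linearization then yields a smooth static safe stabilizer. For the same class, the classical index condition is necessary and sufficient for a smooth global control Lyapunov function.
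\end{abstract}

\section{Introduction}

A safety-critical controller has to bring the state to a target without leaving a safe set. Control Lyapunov functions (CLFs) certify the first requirement \cite{artstein,sontag89}, and control barrier functions (CBFs) the second \cite{ames}. The two certificates can conflict, and controllers that combine them often create undesired equilibria \cite{reis}. A control Lyapunov-barrier function (CLBF) \cite{romdlony} encodes both requirements at once, but it need not exist \cite{braun}.

Converse theorems explain part of this picture. Quartz, Fitzsimmons, and Liu \cite{quartz} pass from a strictly compatible CLF-CBF pair to a CLBF that has the safe set as a sublevel set. Further constructions appear in \cite{liu,meng,wang}. These results start from a pair that is already compatible. Mestres and Cort\'es \cite{mestres} ask when such a pair exists, and give sufficient conditions and obstructions. One would like to read the answer from the vector fields and the safe set.

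Topology supplies necessary conditions, both for stabilization \cite{brockett,kz,coron90,kvalheim,christopherson} and for safety \cite{kk,desa}. They rest on degree and homotopy arguments, which detect equilibria. A safe closed loop without undesired equilibria can still have periodic orbits or chaotic attractors, so sufficiency requires a way to remove these. For driftless systems, Lie brackets give stabilizers that depend on time \cite{coron92}. A CLBF, however, calls for a static feedback.

In this paper, we prove that the topological conditions are sufficient for two classes of smooth systems with drift and unconstrained, independent inputs. The first consists of two-input systems in $\R^3$ whose input fields span a contact structure, such as the nonholonomic integrator with an added drift. The second consists of systems with at least three bracket-generating input fields. For these systems, the shape of the safe set and forced equilibria are the only obstructions to a CLBF (Theorem~\ref{thm:main}). In particular, if the safe set is a ball that meets the equilibrium manifold transversally in a connected set, every strict CBF has a compatible CLF (Corollary~\ref{cor:degree}). We also characterize global static stabilizability when the equilibrium set is regular and the linearization is stabilizable (Theorem~\ref{thm:global}). Two-input systems outside the first class are not covered.

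The underlying statement is an $h$-principle \cite{em}. Such principles are known for curves tangent to bracket-generating distributions and for maps transverse to them \cite{martinez,bhowmick}. Here the curves must fill the state space and admit a common Lyapunov function.

\section{Preliminaries}

Throughout, smooth means $C^\infty$. We study
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where $f$ and $g$ are smooth, $f(0)=0$, and the columns $g_1,\dots,g_m$ of $g$ are everywhere independent. Their span is denoted by $G$. We write $A=Df(0)$ and $B=g(0)$. A feedback $k$ gives the closed loop $F=f+gk$. The safe set $\C=\{h\ge0\}$ is compact, with $h$ smooth, $h(0)>0$, and $\nabla h\ne0$ on $\partial\C=\{h=0\}$.

\begin{defn}[CLF, CBF, and compatibility]
A CLF on an open set $\D\ni0$ is a positive definite $C^1$ function $V$ such that, on $\D\setminus\{0\}$,
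\begin{equation}\label{eq:clf}
\inf_{u\in\R^m}\,[L_fV+L_gV\,u]<0 .
\end{equation}
The function $h$ is a strict CBF if at each point of $\partial\C$ some $u$ gives $L_fh+L_gh\,u>0$. A CLF $V$ on $\D\supset\C$ is strictly compatible with $h$ if this $u$ can be chosen so that $L_fV+L_gV\,u<0$ as well.
\end{defn}

\begin{defn}[CLBF \cite{quartz}]
A CLBF is a CLF $W$ on an open set $\D\supset\C$ with $\{W\le1\}=\C$ and $\{W=1\}=\partial\C$.
\end{defn}

These inequalities are strict and convex in $u$. A partition of unity therefore turns pointwise solutions into a smooth feedback away from the origin, and patches it with any local solution. We use this without further comment.

\begin{defn}[Conical set]
The set $\C$ is conical if there is a diffeomorphism $x\mapsto(p,r)$ of $\C\setminus\{0\}$ onto $\partial\C\times(0,1]$.
\end{defn}

\begin{rem}
By compactness, $r\to0$ exactly when $x\to0$. Each set $\{r\le c\}\cup\{0\}$ is thus a cone, and is contractible. A set diffeomorphic to a closed ball is conical. The converse holds for $n=3$ and $n\ge6$ (see \cite{wilson,milnor}), but we do not need it.
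\end{rem}

Let $f^\perp$ be the component of $f$ orthogonal to $G$. Then
\begin{equation}\label{eq:nu}
F=f^\perp+g\nu,\qquad \nu=k+(g^\top g)^{-1}g^\top f .
\end{equation}
Choosing $k$ amounts to choosing $\nu$. The \emph{equilibrium set} is $E=\{f^\perp=0\}$, and $F(x)=0$ if and only if $x\in E$ and $\nu(x)=0$. We call $E$ \emph{regular} if $0$ is a regular value of $(x,u)\mapsto f(x)+g(x)u$. It is then an orientable $m$-manifold.

The \emph{index} of a field with no zeros on a punctured neighborhood of $0$ is its degree on a small sphere. We use two theorems of Hopf, for $j\ge2$ \cite{hirsch}. Maps $S^{j-1}\to\R^j\setminus\{0\}$ of equal degree are homotopic. A map from the boundary of a compact connected oriented $j$-manifold to $\R^j\setminus\{0\}$ extends without zeros if and only if its degree is zero.

\section{Main results}

We proceed in two steps. Proposition~\ref{prop:h} converts a homotopy of vector fields into a solution of \eqref{eq:clf}. Theorems~\ref{thm:main} and~\ref{thm:global} then build the homotopy from a feedback without undesired equilibria.

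\subsection{From a homotopy to a Lyapunov function}

\begin{assumption}[Input brackets]\label{as}
One of the following holds.
\begin{enumerate}[(a)]
\item $n=3$, $m=2$, and $g_1,g_2,[g_1,g_2]$ are everywhere independent, i.e., $G$ is a contact structure.
\item $m\ge3$, and $g_1,\dots,g_m$ and their iterated brackets span $\R^n$ everywhere, i.e., $G$ is bracket generating.
\end{enumerate}
\end{assumption}

A \emph{shell} is an open set $M\subset\R^n$ with a smooth proper submersion $W_0$ onto an open interval $I$, such that each level set bounds a compact contractible region. The level sets are then connected, and $M$ has two ends.

\begin{proposition}\label{prop:h}
Let Assumption~\ref{as} hold and let $(M,W_0)$ be a shell. Let $Y_s$, $s\in[0,1]$, be a homotopy of nowhere-zero vector fields on $M$, where $Y_0$ is a smooth closed loop and $dW_0(Y_1)<0$. Then there is a smooth $W:M\to I$ that satisfies \eqref{eq:clf} on $M$ and has the same limits as $W_0$ at both ends. Moreover, $W=W_0$ near each end near which the homotopy is stationary.
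\end{proposition}

The two cases need different proofs. Both use the following notation. Choose increasing levels $t_j\in I$, $j\in\mathbb Z$, tending to the ends of $I$, and put
$$M_j=\{t_{j-1}<W_0<t_{j+1}\}.$$
Let $\chi:M\to[0,1]$ be smooth, with $\chi=0$ near the even levels and $\chi=1$ near the odd levels. We work first on the disjoint sets $M_j$ with $j$ odd, and then on those with $j$ even. Nothing is changed on an $M_j$ where the homotopy is stationary, which gives the last assertion. For a function $\beta$, the symbol $Y_\beta$ means $x\mapsto Y_{\beta(x)}(x)$, and likewise for forms.

\subsection{Two inputs in dimension three}

Assume (a), and let $\alpha$ be a smooth $1$-form with kernel $G$. For a nowhere-zero $1$-form $\lambda$, let $\Sigma^\pm(\lambda)$ be the set where $\lambda$ is a positive multiple of $\pm\alpha$. We call its points positive or negative \emph{poles}. Set
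$$O^+=\{\alpha(f)<0\},\qquad O^-=\{\alpha(f)>0\}.$$
A function $W$ without critical points satisfies \eqref{eq:clf} exactly when $\Sigma^\pm(dW)\subset O^\pm$.

We will confine the misplaced poles to small balls, one sign at a time, and carry the balls to a region where that sign is allowed. The strategy of reducing a problem to small balls comes from \cite{el89}. The next lemma is an elementary form of holonomic approximation \cite{em}.

\begin{lemma}\label{lem:balls}
Let $Z$ be a smooth nowhere-zero field on an open set $\Omega\subset\R^3$. Let $\omega$ be a smooth $1$-form with compact support $S\subset\Omega$ and $\omega(Z)=0$. For each $\delta>0$, there are a smooth function $w$ supported in $S$ and finitely many disjoint smoothly embedded closed balls in $\Omega$, of diameter less than $\delta$, such that $|dw(Z)|<\delta$ everywhere and $|dw-\omega|<\delta$ outside the balls.
\end{lemma}

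\begin{proof}
By a partition of unity, $\omega$ is a finite sum of terms $a\,dx$, each with $a$ supported in $S$ and in a chart $(x,y,z)$ where $Z=\partial_z$. Consider one term. Write $a=\sum a_i$, with $a_i$ supported in $S$ and in a small closed coordinate cube $Q_i$. Choose disjoint closed intervals $J_i\subset(0,1)$ and smooth $1$-periodic functions $\sigma_i$ with $\sigma_i'=1$ outside $J_i+\mathbb Z$. The function $w=\eps\sum a_i\sigma_i(x/\eps)$ satisfies
$$dw=\sum a_i\sigma_i'(x/\eps)\,dx+O(\eps).$$
Thus $dw(Z)=O(\eps)$, and $dw=a\,dx+O(\eps)$ outside the disjoint boxes $Q_i\cap\{x/\eps\in J_i+l\}$, $l\in\mathbb Z$. Enlarge these boxes to disjoint smooth balls. They are as small as we wish.

We add the functions for the successive terms, and must keep the balls disjoint. Enlarge each ball $D$ obtained so far to a ball $D'$ containing it in its interior, keeping them disjoint and of diameter less than $\delta$. Choose the next family so small that each new ball meeting some $D$ lies inside $D'$. The remaining new balls have small disjoint neighborhoods that miss every $D$ and the new balls meeting it. A diffeomorphism $q$ supported in these neighborhoods shrinks the remaining balls off $\bigcup\partial D'$. The balls $q^{-1}(D')$, together with the new balls outside them, are disjoint and cover both families. Their diameters are less than $\delta$ if the new family is small enough.
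\end{proof}

Fix a connected open set $M'\subset\R^3$ and a smooth function $W_*$ on it. For disjoint open sets $U^\pm\subset M'$, let $\F(U^+,U^-)$ consist of the continuous nowhere-zero forms $\lambda$ on $M'$ with $\Sigma^\pm(\lambda)\subset U^\pm$. Homotopies on $M'$ are required to be stationary outside a compact set. We call $\lambda$ \emph{$(U^+,U^-)$-realizable} if it is homotopic within $\F(U^+,U^-)$ to some $dW$, with $W$ smooth and equal to $W_*$ outside a compact set.

\begin{lemma}\label{lem:move}
Let $U\subset U^+$ be open and nonempty. If $\lambda\in\F(U,U^-)$ is $(U^+,U^-)$-realizable, then it is $(U,U^-)$-realizable. The same holds with the signs exchanged.
\end{lemma}

\begin{proof}
Let $\mu_s$ join $dW$ to $\lambda$ in $\F(U^+,U^-)$. We may replace $\lambda$ by any form homotopic to it in $\F(U,U^-)$.

\emph{Step 1: normalization.} Take a connected open set $\Omega_0\Subset M'$ that meets $U$ and contains the support of the homotopy. By jet transversality, a small compactly supported perturbation of $W$ makes $0$ a regular value of $L_gW$ on $\Omega_0$. Add the differential of this perturbation to every $\mu_s$. The poles of $dW$ in $\Omega_0$ now form a one-dimensional submanifold. Hence $\Omega=\Omega_0\setminus\Sigma^-(dW)$ is connected, and it meets $U$.

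Let $\beta:M'\to[0,1]$ be continuous, vanish near the closed set $\bigcup_s\Sigma^-(\mu_s)$, and equal $1$ outside $U^-$. The forms $\mu_{\beta+s(1-\beta)}$ have no positive pole in $U^-$ and equal $\lambda$ outside it. So we may replace $\lambda$ by $\mu_\beta$. After smoothing, $\lambda-dW$ is smooth with compact support in $\Omega$, and $\lambda$ has no negative pole in $\Omega$.

On $\Omega$, the form $dW$ is never a negative multiple of $\alpha$. A partition of unity gives a field $Z$ with $\alpha(Z)>0$ and $dW(Z)>0$. Replace $\lambda$ by
$$\lambda+\frac{(dW-\lambda)(Z)}{\alpha(Z)}\,\alpha .$$
The restriction to $G$ is unchanged. Where it vanishes in $\Omega$, both forms are positive multiples of $\alpha$, so the segment between them lies in $\F(U,U^-)$. Now $\omega=\lambda-dW$ satisfies $\omega(Z)=0$.

\emph{Step 2: confining the poles.} Let $K_0\subset U$ be a closed neighborhood of $\Sigma^+(\lambda)$ in $M'$. Apply Lemma~\ref{lem:balls} to $\omega$, discarding balls that miss $S$, and put
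$$\eta_s=(1-s)\,d(W+w)+s\lambda .$$
For small $\delta$, we have $\eta_s(Z)>0$ on $\Omega$, so $\eta_s$ has no zero and no negative pole there. Since $\lambda|_G$ is bounded away from zero on $S\setminus K_0$, the positive poles of $\eta_s$ lie in $K_0$ or in the balls. We may also assume that each ball lies in a Darboux chart, and that the balls meeting $K_0$ lie in $U$. Let $K_1\subset U$ be the union of $K_0$ and these balls. Call the other balls $D_1,\dots,D_l$.

\emph{Step 3: moving the balls.} Enclose the $D_i$ in disjoint open balls in $\Omega\setminus K_1$, still within Darboux charts. These are tight by Bennequin's theorem \cite{geiges}. Every tight contact structure on $\R^3$ is isomorphic to $\ker(dz-y\,dx)$ \cite{el93}. In that model, $(e^{-t}x,e^{-t}y,e^{-2t}z)$ is a contact flow. Cutting off its Hamiltonian, we can shrink $D_i$ into any neighborhood of a point $p_i$ by a contact isotopy supported in the enclosing ball.

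Each component of $\Omega\setminus K_1$ meets $U$, because $\Omega$ is connected, meets $U$, and $K_1\subset U$ is closed. Compactly supported contact isotopies of a connected contact manifold act transitively on finite ordered sets of distinct points \cite{boothby}. Hence such an isotopy of $\Omega\setminus K_1$ carries all the $p_i$ into $U$. Shrinking the balls sufficiently beforehand, we obtain a contact isotopy $c_s$, compactly supported in $\Omega\setminus K_1$, with $c_1(D_i)\subset U$ for all $i$.

The maps $c_s$ multiply $\alpha$ by positive functions, so they carry poles to poles of the same sign. Therefore $(c_1)_*\eta_s$ lies in $\F(U,U^-)$. So does $(c_s)_*\lambda$, which has the same poles as $\lambda$. These two paths join $d\big((W+w)\circ c_1^{-1}\big)$ to $\lambda$.
\end{proof}

\emph{Proof of Proposition~\ref{prop:h} under (a).}
We first prove the following claim. Let $\lambda_s$ be a homotopy of nowhere-zero forms on $M'$ with $\lambda_0=dW_*$, each having poles of both signs. Then every $\lambda_s$ is realizable for every pair $(U^+,U^-)$ with $\lambda_s\in\F(U^+,U^-)$.

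This is trivial for $s=0$. Suppose that it holds at $s$, and that $\lambda_\sigma$ makes an angle less than $\pi/4$ with $\lambda_s$ everywhere for $\sigma\in[s,s']$. Let $U_s^\pm$ be the set where $\lambda_s$ makes an angle less than $\pi/4$ with $\pm\alpha$. These forms $\lambda_\sigma$ lie in $\F(U_s^+,U_s^-)$, so $\lambda_{s'}$ is realizable for this pair. If $\lambda_{s'}\in\F(U^+,U^-)$, two applications of Lemma~\ref{lem:move} show that it is realizable for the nonempty sets $U^\pm\cap U_s^\pm$, and hence for $U^\pm$. Finitely many such steps prove the claim.

Now view $-Y_s$ as a $1$-form through the Euclidean metric. Join $dW_0$ linearly to $-Y_1$, and continue to $-Y_0$. Near a stationary end, use a cutoff to replace these forms by $dW_0$. Each resulting form is negative on one of the $Y_s$, so we obtain a homotopy $\lambda_s$ of nowhere-zero forms with $\lambda_0=dW_0$ and $\lambda_1(Y_0)<0$. Since $\alpha(Y_0)=\alpha(f)$, we have $\Sigma^\pm(\lambda_1)\subset O^\pm$.

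Every nowhere-zero form homotopic to $dW_0$ has poles of both signs on each level set of $W_0$. Otherwise it would be linearly homotopic there to $\alpha$ or $-\alpha$. These have degree zero, because they extend without zeros to the enclosed region. But $dW_0$ has degree $\pm1$ by the Poincar\'e--Hopf theorem.

For odd $j$, let $T_j\subset M_j$ be a compact neighborhood of the level $t_j$ on which $\chi=1$. Choose disjoint open sets $U^\pm\supset\Sigma^\pm(\lambda_\chi)$ in $M_j$ with $U^\pm\cap T_j\subset O^\pm$, and apply the claim to $\lambda_{s\chi}$. This gives a function $W_1$ on $M$ and a homotopy from $dW_1$ to $\lambda_\chi$. Continue it by $\lambda_{\chi+s(1-\chi)}$. We obtain a homotopy $\mu_s$ from $dW_1$ to $\lambda_1$ whose poles in each $T_j$ stay in $O^\pm$.

Let $\beta:M\to[0,1]$ vanish near the odd levels and equal $1$ outside the sets $T_j$. Then $\Sigma^\pm(\mu_\beta)\subset O^\pm$. Apply the claim to $\mu_{s\beta}$ on each even $M_j$, with $W_*=W_1$ and $U^\pm=O^\pm\cap M_j$. The resulting $W$ satisfies \eqref{eq:clf}. Neither stage creates critical points or changes boundary values. By the maximum principle, $t_{j-2}\le W\le t_{j+2}$ on the closure of each even $M_j$, which gives the limits at the ends. \hfill$\blacksquare$

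\subsection{Three or more inputs}

Assume (b), and put $d=n-1$. In general $G$ has no symmetries with which to move balls, so we deform the closed loop instead. A hypersurface $S$ is \emph{good} if $G\not\subset TS$ at each of its points and $G\cap TS$ is bracket generating on $S$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:good}
Every hyperplane at a point $x$ that does not contain $G(x)$ is tangent at $x$ to a good hypersurface.
\end{lemma}

A field is \emph{admissible} if it is a smooth positive multiple of a smooth closed loop. Adding a smooth section of $G$ preserves admissibility. For an open ball $D\subset\R^d$, let $\Diff(D)$ consist of the time-one maps of compactly supported time-dependent fields on $D$. In coordinates $(y,t)\in\R^d\times(0,1)$, the \emph{holonomy} of a compactly supported field $v$ with $dt(v)=0$ is the flow of $\dot y=v(y,t)$ from $t=0$ to $t=1$.

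The next lemma is a standard approximate version of the Agrachev--Caponigro theorem \cite{ac}.

\begin{lemma}\label{lem:hol}
Let $D\times\{t_0\}$ be good and $\eta>0$. Every $\varphi\in\Diff(D)$ is a $C^\infty$ limit of holonomies of sections of $G\cap\ker dt$ supported in $D'\times(t_0,t_0+\eta)$, for a fixed $D'\Subset D$.
\end{lemma}

\begin{proof}
Choose a ball $D'\Subset D$ with $\varphi\in\Diff(D')$, and a frame $b_i(y,t)$ of $G\cap\ker dt$ near $\overline{D'}\times\{t_0\}$. Let $\Gamma$ be the $C^\infty$ closure of the group generated by the flows of $a\,b_i(\cdot,t_0)$, $a\in C_c^\infty(D')$. By the product and commutator formulas for flows, the compactly supported fields on $D'$ whose flows lie in $\Gamma$ form a Lie algebra. If a cutoff $\zeta$ equals $1$ near $\operatorname{supp}a$, then
$$a[b_i,Z]=[ab_i,\zeta Z]+(Za)\,b_i .$$
By induction, this algebra contains $aZ$ for every iterated bracket $Z$, and hence all compactly supported fields. Approximating a time-dependent field by a piecewise constant one gives $\varphi\in\Gamma$.

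A finite product of the generating flows is the time-one map of a field $\sum a_i(y,\sigma)b_i(y,t_0)$ with $a_i\in C_c^\infty(D'\times(0,1))$. It is the limit, as $\eps\to0$, of the holonomies of $\eps^{-1}\sum a_i(y,(t-t_0)/\eps)\,b_i(y,t)$.
\end{proof}

\begin{lemma}\label{lem:box}
Let $X$ be admissible, and let $Q\cong\R^d\times(0,1)$ be a chart in which $X$ is a positive multiple of $\partial_t$. Let $Y$ be smooth, equal to $X$ outside a compact subset of $Q$, and satisfy $dt(Y)>0$ on $Q$. Then there are fields $Y'$ arbitrarily uniformly close to $Y$ and diffeomorphisms $\Psi$ such that $\Psi_*Y'$ is admissible. Both $\Psi$ and $Y'-Y$ have compact support in $Q$.
\end{lemma}

\begin{proof}
Write $Y=\mu(\partial_t+v)$ with $\mu>0$ and $dt(v)=0$. Let $v$ be supported in a compact set $K_0\times[t',t'']$, with holonomy $\varphi$, and let $L=1+\sup|v|$.

\emph{Step 1: fragmentation.} Take a partition of unity on $\R^d$ by lattice translates of one bump function supported in the unit ball. Split the lattice into $c$ classes, within each of which points are more than $4$ apart. Allowing empty classes, we may assume that $c$ also bounds the gradient of every partial sum. Rescale by a small $\rho>0$. Denote the lattice points by $y_i$, and the sum over the first $j$ classes by $\zeta_j$, so that $|\nabla\zeta_j|\le c/\rho$.

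Divide $[t',t'']$ into intervals with lengths between $\rho/(8cL)$ and $\rho/(4cL)$. The flow of $v$ over one of them is $\mathrm{id}+w$, with $|w|\le\rho/(4c)$ and, for small $\rho$, $|Dw|\le1/4$. The maps $\theta_j=\mathrm{id}+\zeta_jw$ satisfy $|D\theta_j-\mathrm{Id}|\le1/2$, so they and their convex combinations are diffeomorphisms. Thus $\mathrm{id}+w$ is the product of the maps $\theta_j\circ\theta_{j-1}^{-1}$, $j=1,\dots,c$. The $j$th map is a product of finitely many factors in $\Diff(B_{3\rho/2}(y_i))$, with $y_i$ in class $j$ and within $\rho$ of $K_0$.

Split the time interval into $c$ equal open parts $J_j$, and assign to such a factor the cylinder $B_{2\rho}(y_i)\times J_j$. All cylinders are disjoint and have height at least $\rho/(8c^2L)$.

\emph{Step 2: good cross-sections.} Put $\eps=1/(64c^2L)$, which does not depend on $\rho$. By Lemma~\ref{lem:good}, a good graph $t=s(y)$ with $|\nabla s|<\eps$ passes through each point. By continuity, its vertical translates are good near that point. Cover a compact neighborhood of $K_0\times[t',t'']$ by finitely many such neighborhoods. For small $\rho$, the center of every cylinder then lies on a good graph over $B_{2\rho}(y_i)$ with slope less than $\eps$. Since $2\eps\rho<\rho/(16c^2L)$, the graph stays in its cylinder.

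A diffeomorphism $\kappa$ supported in the cylinders and preserving each vertical line maps the central horizontal discs of radius $3\rho/2$ into these graphs. For the system pulled back by $\kappa$, the field $\partial_t$ is still admissible and these discs are good. Apply Lemma~\ref{lem:hol} to each factor. We obtain fields $\partial_t+v'$, admissible for the pulled-back system, whose holonomies $\varphi'$ tend to $\varphi$ in $C^\infty$ with supports in a fixed compact set.

\emph{Step 3: conjugation.} The linear isotopy from $\mathrm{id}$ to $\varphi'\circ\varphi^{-1}$, run during a fixed compact subinterval of $(t'',1)$, has a uniformly small generator. Add it to $v$ to obtain $v''$ with holonomy $\varphi'$. Let $\Phi'_t$ and $\Phi''_t$ be the flows of $v'$ and $v''$. Because the holonomies agree,
$$\psi(y,t)=\big(\Phi'_t\circ(\Phi''_t)^{-1}(y),\,t\big)$$
has compact support, and it maps $\partial_t+v''$ to $\partial_t+v'$. Take $Y'=\mu(\partial_t+v'')$ and $\Psi=\kappa\circ\psi$.
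\end{proof}

Lemma~\ref{lem:box} has no smallness hypothesis that depends on $f$ or $g$. After one application, $Y'$ is admissible for the system pulled back by $\Psi$, which again satisfies (b). The lemma can therefore be iterated, however much $\Psi$ distorts the system.

\emph{Proof of Proposition~\ref{prop:h} under (b).}
We may assume that $Y_s(x)$ is smooth in $(s,x)$. First consider a homotopy on an open set that starts at an admissible field and is stationary outside a compact set $K_0$. Subdivide it into fields $Y^0,\dots,Y^N$, with consecutive ones making an angle less than $\pi/6$. Choose $\delta>0$ such that, for every $x_0\in K_0$ and every $j$, the fields $Y^j$ and $Y^{j+1}$ are defined on $B_{9\delta}(x_0)$ and make an angle less than $\pi/4$ there with one unit vector $e$.

Let $X$ be any smooth field making an angle less than $\pi/3$ with $e$ on this ball, and put $t=\langle e,x-x_0\rangle$. The field $X/dt(X)$ has speed at most $2$. Its trajectories from the disc of radius $4\delta$ in $\{t=0\}$, for $|t|<2\delta$, sweep out a chart as in Lemma~\ref{lem:box}. The chart lies in $B_{8\delta}(x_0)$ and contains $\overline{B_\delta(x_0)}$.

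Take a finite partition of unity $\zeta_i$ on $K_0$ subordinate to such balls of radius $\delta$. Pass from $Y^j$ to $Y^{j+1}$ by adding the terms $\zeta_i(Y^{j+1}-Y^j)$ one at a time, applying Lemma~\ref{lem:box} after each addition. The number of steps is fixed in advance. We can therefore keep the total error arbitrarily small, which also preserves the angle bound $\pi/3$. Thus a compactly supported diffeomorphism makes an arbitrarily small, compactly supported perturbation of $Y^N$ admissible.

Apply this to $Y_{s\chi}$ on each odd $M_j$, and let $R$ be the resulting error. Then apply it to $Y_{\chi+s(1-\chi)}+R$ on each even $M_j$, for the pulled-back system. With small enough errors, we obtain $Y'$ with $dW_0(Y')<0$ and a diffeomorphism $\Psi$ with $\Psi_*Y'$ admissible. Hence $W=W_0\circ\Psi^{-1}$ satisfies \eqref{eq:clf}. It has the required limits, because $\Psi$ is the composite of a map preserving each odd $M_j$ and a map preserving each even $M_j$. \hfill$\blacksquare$

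\subsection{Construction of a smooth CLBF}

We record a formula for the index. Suppose that $[A\ B]$ has rank $n$, as it does when $(A,B)$ is stabilizable. The components $\eta$ of $f^\perp$ in a frame of $G^\perp$ then form a submersion near $0$, which we complete to coordinates $(\xi,\eta)$. By \eqref{eq:nu}, $F$ has components $(\nu,\eta)$. Suppose that $F$ has no zeros on a punctured neighborhood of $0$. Extend $\nu$ continuously from a small coordinate sphere to its interior. The homotopy $(\nu(\xi,s\eta),\eta)$ has no zeros on the sphere, so
\begin{equation}\label{eq:index}
\operatorname{ind}F=\pm\deg\big(\nu|_{S_E}\big),
\end{equation}
where $S_E$ is a small sphere about $0$ in $E$. The sign does not depend on the feedback.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as}, the following are equivalent.
\begin{enumerate}[(i)]
\item There is a CLBF for $\C$.
\item Some CLF is strictly compatible with $h$.
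\item $\C$ is conical, and some continuous feedback on $\C\setminus\{0\}$ gives $F\ne0$ on $\C\setminus\{0\}$ and $\nabla h^\top F>0$ on $\partial\C$.
\end{enumerate}
In this case the CLBF can be chosen smooth. If, in addition, $\C$ is diffeomorphic to a closed ball and $(A,B)$ is stabilizable, it can be chosen quadratic near $0$. There is then a smooth feedback, linear near $0$, for which the origin is exponentially stable and $\C$ is forward invariant and attracted to it.
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). On $\partial\C$, the gradient of a CLBF is nonzero by \eqref{eq:clf}, so it is a negative multiple of $\nabla h$.

(ii)$\Rightarrow$(iii). We use the hitting-time argument of \cite{quartz}. Choose a smooth feedback with $\nabla V^\top F<0$ on $\C\setminus\{0\}$ and $\nabla h^\top F>0$ on $\partial\C$. Rescale $F$ so that $|F(x)|\le|x|$. Forward solutions then remain in $\C\setminus\{0\}$ for all time. A backward solution from $x\ne0$ stays in the compact set $\C\cap\{V\ge V(x)\}$ until it reaches $\partial\C$. There $V$ increases at a rate bounded below, so it reaches $\partial\C$ in finite time, once and transversally. The flow is thus a diffeomorphism from $\partial\C\times[0,\infty)$ onto $\C\setminus\{0\}$.

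(iii)$\Rightarrow$(i). The conditions on the feedback are open, so we may take it smooth. In conical coordinates, $dr(F)<0$ for $r\ge1-\delta$, for some $\delta\in(0,1)$. Let $\beta:(0,1]\to[1-\delta,1]$ be smooth with $\beta(r)=r$ near $1$. Identify tangent spaces along the $r$-lines and set
$$Y_s(p,r)=F\big(p,(1-s)r+s\beta(r)\big).$$
These fields have no zeros, are stationary near $\partial\C$, and satisfy $dr(Y_1)<0$. Apply Proposition~\ref{prop:h} on $\operatorname{Int}\C\setminus\{0\}$ with $W_0=r$. The resulting $W$ takes values in $(0,1)$, tends to $0$ at the origin, and equals $r$ near $\partial\C$. Extend it smoothly across $\partial\C$. On a small neighborhood $\D$ of $\C$, it has all properties of a CLBF except differentiability at $0$.

For a continuous positive definite function $W$ that is smooth away from $0$, there is a class $\mathcal K_\infty$ function $\varrho$, smooth with $\varrho'>0$ on $(0,\infty)$, such that $\varrho\circ W$ is smooth \cite[Lemma 4.3]{lsw}. Then $\varrho\circ W/\varrho(1)$ is a smooth CLBF.

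For the last assertions, choose $K$ with $A+BK$ Hurwitz, and a quadratic Lyapunov function $V_0$ for this matrix. The closed loop in (iii) has index $(-1)^n$ by the Poincar\'e--Hopf theorem, and so does $f+gKx$. By \eqref{eq:index} and Hopf's theorem, their maps $\nu$ are homotopic on $S_E$. Use this homotopy to interpolate between them on an annulus in $E$, extend off $E$ by Tietze's theorem, and smooth. We may thus assume that the feedback in (iii) is smooth and equals $Kx$ near $0$.

Take a small $c>0$ and put $N=\C\cap\{V_0\ge c\}$. By the disc theorem \cite[Ch.~8]{hirsch}, $N\cong S^{n-1}\times[c,1]$. By uniqueness of collars, the projection $W_0$ can be taken equal to $V_0$ near the inner boundary. We have $dW_0(F)<0$ near $\partial N$. Choose a field $Y$ with $dW_0(Y)<0$ on $N$ and $Y=F$ near $\partial N$.

The directions of $F$ and $Y$ define two paths with the same endpoints in the space of self-maps of $S^{n-1}$ of degree $(-1)^n$. These paths need not be homotopic. However, the fundamental group of this space is generated by the loop obtained by composing with a full rotation in a fixed plane. This follows from the evaluation fibration over the simply connected sphere $S^{n-1}$ and the surjectivity of $J:\pi_1(SO(n-1))\to\pi_n(S^{n-1})$ for $n\ge3$ \cite{whitehead}.

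Feedback can realize this generator. Let $R_\theta(x)$ be the rotation through the angle $\theta$ in the oriented plane of $g_1(x),g_2(x)$. Since $R_\theta F-F\in G$, the field $R_{\theta(W_0)}F$ is a nowhere-zero closed loop. Let $\theta$ be smooth, with $\theta=0$ near $c$ and $\theta=2\pi l$ near $1$. This changes the path of $F$ by $l$ times the loop $R_\theta(x)F(x)$ on $\{V_0=c\}$. Replacing $R_\theta(x)$ by $R_\theta(sx)$, with $s$ going to $0$, shows that this loop is the generator.

For a suitable integer $l$, the rotated closed loop is therefore homotopic to $Y$ through nowhere-zero fields, relative to $\partial N$. A cutoff makes the homotopy stationary near $\partial N$. Proposition~\ref{prop:h} gives $W$ on $N$, which extends by $V_0$, and across $\partial\C$, to a smooth CLBF. Any smooth feedback that equals $Kx$ near $0$ and strictly decreases $W$ on $\C\setminus\{0\}$ has the stated properties.
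\end{proof}

\begin{rem}
The equivalence assumes no local stabilizability and does not assert the small control property. Without the additional hypotheses, the feedback may be unbounded near $0$.
\end{rem}

\begin{cor}[Degree test]\label{cor:degree}
Let Assumption~\ref{as} hold. Suppose that $\C$ is conical, $h$ is a strict CBF, and $E$ is regular and transverse to $\partial\C$. Then a CLBF exists if and only if
$$\deg\big(L_gh:\partial E'\to\R^m\setminus\{0\}\big)=0$$
for each component $E'$ of $E\cap\C$ that does not contain $0$.
\end{cor}

\begin{proof}
Take any continuous feedback on $\partial\C$ with $\nabla h^\top F>0$. On $E\cap\partial\C$, this inequality reads $L_gh\,\nu>0$, so $\nu$ is homotopic there to $L_gh^\top$. By Hopf's theorem, $\nu$ extends over $E'$ without zeros exactly when the degree vanishes. From the component containing $0$, remove a small disc about $0$. Prescribe $\nu$ on the new boundary sphere so that the total degree is zero, extend over the complement, and extend radially over the punctured disc. Tietze's theorem extends $\nu$ to $\C\setminus\{0\}$. Hence the test is equivalent to (iii).
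\end{proof}

Without a safe set, we obtain a converse to the index condition of \cite{kz}.

\begin{thm}\label{thm:global}
Let Assumption~\ref{as} hold.
\begin{enumerate}[(i)]
\item A smooth proper CLF on $\R^n$ exists if and only if some continuous feedback on $\R^n\setminus\{0\}$ gives a nowhere-zero closed loop of index $(-1)^n$.
\item Suppose that $E$ is regular and $(A,B)$ is stabilizable. A smooth static feedback on $\R^n$ makes the origin globally asymptotically stable if and only if the component $E_0$ of $E$ through $0$ is unbounded.
\end{enumerate}
\end{thm}

\begin{proof}
(i) A sublevel set of such a CLF is conical by Theorem~\ref{thm:main}, so necessity follows from the Poincar\'e--Hopf theorem. Conversely, smooth the feedback. By Hopf's theorem, $F$ is homotopic to $-x$ on $\R^n\setminus\{0\}$. Apply Proposition~\ref{prop:h} with $W_0=|x|^2$, and smooth at the origin as before.

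(ii) For a globally stabilizing feedback, $\nu|_E$ vanishes only at $0$, and $\operatorname{ind}F=(-1)^n$ \cite{kz}. If $E_0$ were compact, $S_E$ would bound a compact oriented manifold on which $\nu\ne0$. This contradicts \eqref{eq:index}.

If $E_0$ is unbounded, take $k=Kx$ near $0$. The only obstruction to extending $\nu$ over the rest of $E_0$ without zeros lies in $H^m(E_0;\mathbb Z)$, which vanishes for a connected noncompact $m$-manifold. Take $\nu$ constant and nonzero on the other components, extend it to $\R^n$, and smooth. The closed loop now vanishes only at $0$, and it decreases $V_0$ on some set $\{0<V_0\le2c\}$. On $M=\{V_0>c\}$, choose a smooth $\beta>0$ with $V_0(\beta(x)x)\le2c$ and $\beta=1$ near $\{V_0=c\}$. Proposition~\ref{prop:h} applies to $W_0=V_0$ and
$$Y_s(x)=F\big((1-s+s\beta(x))x\big).$$
It gives a smooth proper CLF equal to $V_0$ near $0$, and hence the feedback.
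\end{proof}

The following example applies the test and shows that the bracket assumption cannot be dropped.

\begin{example}
Let $h=1-|x|^2$ on $\R^3$, and consider
$$\dot x_1=u_1,\quad \dot x_2=u_2,\quad \dot x_3=\phi(x)+x_1u_2-x_2u_1,$$
with $\phi(0)=0$. Suppose that $E=\{\phi=0\}$ is regular and transverse to the unit sphere. Here
$$L_gh=-2(x_1-x_2x_3,\ x_2+x_1x_3)$$
vanishes only on the $x_3$-axis. So $h$ is a strict CBF exactly when $\phi(0,0,1)<0<\phi(0,0,-1)$, which we assume. The degree on $\partial E'$ is the intersection number of $E'$ with the axis. Hence a CLBF exists if and only if no component of $E\cap\C$, other than the one through $0$, separates the points $(0,0,\pm1)$ in $\C$.

Take $\phi=x_3-4x_3^3+b(x_1)$. For $b=\eps x_1$ with small $\eps>0$, the system is globally smoothly stabilizable by Theorem~\ref{thm:global}. Yet $E\cap\C$ consists of three separating sheets, so no CLF is strictly compatible with $h$.

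Now let $b$ vanish near $0$ and increase steeply on both sides, so that the sheets join inside $\C$. Then a smooth CLBF exists. Deleting the term $x_1u_2-x_2u_1$ leaves condition (iii) of Theorem~\ref{thm:main} intact. But it gives $\dot x_3=x_3$ near the origin, so no CLF exists.
\end{example}

\section{Conclusion}

For smooth systems with drift and unconstrained inputs that satisfy Assumption~\ref{as}, we have characterized the existence of a CLBF without assuming compatibility. On a conical safe set, a strictly safe feedback that avoids undesired equilibria is enough, since every other kind of recurrence can be removed. Our proofs do not cover two-input systems with $n\ge4$, or non-contact plane fields in $\R^3$. They also use large, rapidly varying inputs and give no bound on them. These cases, and versions with input constraints, remain to be studied.

\appendices
\section{Proof of Lemma \ref{lem:good}}

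Step 1 below is a time-varying analogue of Heymann's lemma \cite{heymann}. Step 2 follows the idea behind the nonsingular inputs of \cite{coron92,sontag95}.

\begin{proof}
Choose coordinates $(z,y)\in\R\times\R^d$ centered at $x$ and a local frame of $G$, renamed $g_0,\dots,g_{m-1}$, such that the hyperplane is $\ker dz$, $g_0=\partial_z$, and $dz(g_i)=0$ for $i\ge1$. On a graph $z=s(y)$ with $s=O(|y|^2)$, the distribution $G\cap TS$ is spanned, in the coordinates $y$, by
$$b_i^s(y)=g_i(s(y),y),\qquad i\ge1.$$
Let $L(s)\subset\R^d$ be the span at $0$ of these fields and their iterated brackets. Choose $s$ with $\dim L(s)$ maximal. After replacing $z$ by $z-s(y)$ and renormalizing the frame, this choice is $s=0$. Finitely many brackets span $L(0)$, and they depend on a finite jet of $s$. By maximality, there is $N\ge2$ such that $L(s)=L(0)$ whenever $s=O(|y|^N)$. It suffices to show that a covector $p_0$ annihilating $L(0)$ is zero.

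Call a smooth input $u(\tau)$ \emph{allowed} if $u_0=O(\tau^N)$ and $(u_1,\dots,u_{m-1})(0)=(1,0,\dots,0)$. Let $\gamma=(z,y)$ and the row vector $p$ solve
$$\dot\gamma=\sum_{i\ge0}u_ig_i(\gamma),\qquad \dot p=-p\sum_{i\ge1}u_i\,\partial_yg_i(\gamma),$$
with $\gamma(0)=0$ and $p(0)=p_0$. For a field $Z$ with $dz(Z)=0$, put $a_Z=p\,Z(\gamma)$. Then
\begin{equation}\label{eq:az}
\dot a_Z=\sum_{i\ge0}u_i\,a_{[g_i,Z]}.
\end{equation}
A function of $\tau$ is \emph{flat} if its Taylor series at $0$ vanishes.

\emph{Step 1: $a_{g_i}$ is flat for $i\ge1$ and every allowed input.}
Since $\dot y(0)=g_1(0)\ne0$, there is a smooth function $\vartheta$ with $\vartheta(y(\tau))=\tau$ near $0$. Put $s=z\circ\vartheta$, so that $s=O(|y|^N)$ and $\dot y=\sum_{i\ge1}u_ib_i^s(y)$. Let $q$ solve the adjoint equation of this system with $q(0)=p_0$:
\begin{equation}\label{eq:q}
\dot q=-q\sum_{i\ge1}u_i\,\partial_yg_i-(qe)\,ds,\quad e=\sum_{i\ge1}u_i\,\partial_zg_i .
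\end{equation}
Every derivative of $q\,b_i^s(y)=q\,g_i(\gamma)$ at $\tau=0$ is the value of $p_0$ on a vector of $L(s)$. So $q\,g_i(\gamma)$ is flat.

Since $m\ge3$, there is a function $w(y)$ vanishing on the curve $y(\tau)$ with $dw(g_2)=1$ at $0$. The graph of $s'=s+\vartheta^Nw$ also contains $\gamma$, and $ds'=ds+\tau^Ndw$ along the curve. Its adjoint $q'$ also makes $q'g_i(\gamma)$ flat. Suppose that $qe=c\tau^r+O(\tau^{r+1})$ with $c\ne0$. Subtracting the two adjoint equations gives
$$q'-q=-\frac{c\,\tau^{N+r+1}}{N+r+1}\,dw(0)+O(\tau^{N+r+2}).$$
Then $(q'-q)g_2(\gamma)$ is not flat, a contradiction. Thus $qe$ is flat. By \eqref{eq:q}, so is $q-p$, and hence so is $a_{g_i}$.

\emph{Step 2: if $a_Z$ is flat for every allowed input, then so is $a_{[g_j,Z]}$ for each $j\ge0$.}
Suppose that $a_{[g_j,Z]}=c\tau^r+O(\tau^{r+1})$ for some allowed input. For $l\ge N$, add $\eps\tau^l$ to $u_j$. The new input is allowed, so the right side of \eqref{eq:az} is flat for all $\eps$. Differentiate it at $\eps=0$ and use variation of constants for $(\gamma,p)$. We find that
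$$\tau^l a_{[g_j,Z]}(\tau)+\xi(\tau)\int_0^\tau\sigma^l\eta(\sigma)\,d\sigma$$
is flat, where the smooth row vector $\xi$ and column vector $\eta$ do not depend on $l$. Let $\xi_i$ and $\eta_k$ be their Taylor coefficients. The coefficient of $\tau^{l+r}$ gives
$$c+\sum_{i+k=r-1}\frac{\xi_i\eta_k}{l+k+1}=0 .$$
Letting $l\to\infty$ yields $c=0$.

By induction, $p_0Z(0)=0$ for every $Z=[g_{j_1},[\dots,[g_{j_k},g_i]]]$ with $i\ge1$ and $k\ge0$. These vectors lie in $\ker dz$, and together with $g_0$ they span $\R^n$. Hence they span $\R^d$, and $p_0=0$. The graph $z=0$ is therefore good at $x$, and by continuity it is good near $x$.
\end{proof}

\end{document}
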